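# Scale-time Equivalence in Deep Networks at All Training Times

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a small network trained for longer replace a large one? Boopathy and Fiete (2024) proposed that performance depends only on the product of model scale and training time. They proved this for a linear subspace model, with an error that grows exponentially in that product. We prove it for deep nonlinear networks, with an error bound that does not grow with time.

Our networks are compositions of wide blocks in the standard parameterization, trained by noisy gradient flow with weight decay. The loss may be a nonconvex function of the blocks. At temperature $\tau$, networks of widths $m,m'\ge(\tau\epsilon)^{-C}$ compute functions whose distributions agree to within $\epsilon$ whenever $mt=m't'$. This covers GELU blocks of any depth and two-layer blocks with general smooth activations. Deep tanh blocks need at most quasi-polynomial width. No mixing assumption is made, although training can last for a time $e^{c/\tau}$, and polynomial width is necessary.

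The proof rests on a global linearization theorem. A wide block becomes a linear model after a change of coordinates that nearly preserves both distances and the initialization measure.

## 1 Introduction

Scale-time equivalence is the claim that enlarging a network has the same effect as training it for proportionally longer. Boopathy and Fiete (2024) use it to predict large models from small ones, and to argue that double descent in model size is the same phenomenon as double descent in time.

Their theorem leaves two gaps. It assumes that the learned function depends only on a low-dimensional linear projection of the parameters. Its error bound is also useful only while the product of scale and time is logarithmic in the scale. The proposed applications concern nonlinear networks and long training runs.

Both gaps are serious when the loss is nonconvex in function space, as it generally is when one wide block feeds another. Nearby trajectories separate at saddles. Noisy training can wait for an exponentially long time in a local minimum. Meanwhile the weights forget their initial values, so no expansion around the initialization applies. One could follow the dynamics with a finite-horizon estimate until it reaches equilibrium, but that would require exponential width.

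We close both gaps for noisy gradient flow. Our contributions are as follows.

- We prove scale-time equivalence at all times for deep networks with nonconvex losses (Theorem 1). The required width does not depend on the number of training points or on a least kernel eigenvalue. We also compare the times needed to reach a given test error.
- We prove that a wide network depends, up to a small error, on a low-dimensional linear projection of its parameters, after a nearly isometric change of coordinates (Theorem 2). This derives a form of the hypothesis that Boopathy and Fiete assume.
- We show that the width must grow polynomially in the inverse temperature (Proposition 1).

## 2 Related work

### 2.1 Wide networks

Wide networks follow their linearization at initialization (Jacot et al., 2018; Lee et al., 2019) because their Hessians are small (Liu et al., 2020). In the standard parameterization, the tangent kernel grows with the width (Sohl-Dickstein et al., 2020). These facts already suggest the clock $mt$. Time-uniform linearization results concern noiseless training and losses that are convex in the outputs (Lee et al., 2019; Calvo-Ordoñez et al., 2025; Plenk et al., 2026).

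For noisy training with squared loss, Avidan et al. (2023) derive the infinite-width dynamics by a path-integral calculation. We use a two-time kernel like theirs. Tsipory et al. (2026) control rare events during Langevin training by a change of measure, a device that we also use. In the different, mean-field scaling, Glasgow et al. (2025) and Glasgow and Bruna (2026) obtain long-time bounds for shallow networks under conditions on the limiting flow.

Wide blocks joined by narrow layers converge at initialization to deep Gaussian processes (Agrawal et al., 2020). Such networks do not become linear, and they learn internal representations (Liu et al., 2020; Littwin et al., 2021). We know of no earlier all-time comparison of their training across polynomial widths.

### 2.2 Analytic tools

Small Hessians imply approximate normality (Chatterjee, 2009). Theorem 2 strengthens this, for networks, to a statement about the geometry of weight space, in the spirit of almost-splitting theorems (Cheeger and Colding, 1996). Hron et al. (2022) use a different change of coordinates to map a wide posterior close to the prior.

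We also need a stability estimate for diffusions, a subject studied by Chen et al. (1998). The version proved in Appendix A combines two known ideas. One is analytic dependence on complex coefficients (Auscher et al., 1998). The other is the $L^q$ sector estimate for such coefficients (Cialdea and Maz'ya, 2005; Carbonaro and Dragičević, 2020).

## 3 Scale-time equivalence in deep networks

### 3.1 Networks with wide blocks

A *block* of width $m$ is a function
$$g(u)=W_\ell\,\sigma_{\ell-1}\big(W_{\ell-1}\cdots\sigma_1(W_1u)\big),\qquad \ell\ge2,$$
on a fixed ball in $\mathbb R^d$. It has a fixed output dimension and $m$ units in each hidden layer. The activations are smooth, and each of their derivatives has polynomial growth. For some $a\ge1/2$, the activations after the first satisfy
$$|\sigma_j^{(n)}(z)|\le C^{n+1}(n!)^a(1+|z|)^C\qquad(j\ge2,\ n\ge0).\tag{1}$$
GELU, erf, sine and polynomials satisfy (1) with $a=1/2$. Tanh, SiLU and softplus satisfy it with $a=1$. For two-layer blocks the condition is empty, and we take $a=1/2$.

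Let $F=(g_1,g_2,\dots)$ collect a fixed number of blocks with separate weights. We regard $F$ as an element of the Sobolev space $\mathcal H=H^{k_0}$, where $k_0>d/2+1$, so that its norm controls the $C^1$ norm. The loss is any $L:\mathcal H\to[0,\infty)$ such that
$$L(0)\le C_0,\qquad |L(F)-L(F')|\le C_0(1+\|F\|+\|F'\|)^{C_0}\|F-F'\|.\tag{2}$$

This includes a multilayer perceptron with squared or cross-entropy loss, averaged over any distribution of bounded data. It also includes networks that join several blocks through skip connections and fixed Lipschitz maps, with each block's input normalized into the ball. The wiring is then part of $L$.

We use the standard parameterization. A matrix $W$ with fan-in $n_W$ has independent $N(0,1/n_W)$ entries at initialization. All matrices are trained at the same learning rate:
$$dW=-\big(\nabla_WL+\tau n_WW\big)\,dt+\sqrt{2\tau}\,dB_t.\tag{3}$$
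The weight decay is the one that preserves the initial distribution when $L=0$. Write $F^m_t$ for the blocks at width $m$ and time $t$.

Throughout, $C$ denotes a constant that depends only on the fixed architecture, the activations, $k_0$ and $C_0$. It may change from line to line.

**Theorem 1.** *Let $\tau,\epsilon\in(0,1/2]$, and let*
$$m,m'\ \ge\ \exp\!\Big(C\log^{2a}\frac1{\tau\epsilon}\Big).$$
*For $a=1/2$ this threshold is $(\tau\epsilon)^{-C}$. Let $\phi:\mathcal H\to[0,1]$ satisfy (2).*

*(a) For all $t,t'\ge0$ with $mt=m't'$,*
$$\big|\mathbb E\,\phi(F^m_t)-\mathbb E\,\phi(F^{m'}_{t'})\big|\le\epsilon .$$

*(b) Let $t_m(c)=\inf\{t:\phi(F^m_t)\le c\}$. For all $c$ and all $0\le v\le e^{1/(\tau\epsilon)}$,*
$$\mathbb P\big(m\,t_m(c)\le v\big)\le\mathbb P\big(m'\,t_{m'}(c+\epsilon)\le v\big)+\epsilon .$$

The proof is in Appendix A. One may take $\phi$ to be a clipped test loss, a smoothed classification error, or a bounded Lipschitz function of the hidden representations at the block outputs. Since $m'$ has no upper limit, a single network of the threshold width reproduces the learning curve of every wider network.

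Part (b) concerns the time to reach an error level, which is what Boopathy and Fiete measure in their tradeoff curves. For small $\epsilon$, its range includes the times $e^{c/\tau}$ needed to cross loss barriers.

### 3.2 Consequences for scaling laws and double descent

By part (a), the limit $\mathcal E(v)=\lim_{m\to\infty}\mathbb E\,\phi(F^m_{v/m})$ exists. Above the threshold width,
$$\sup_{t\ge0}\big|\mathbb E\,\phi(F^m_t)-\mathcal E(mt)\big|\le\epsilon .$$
Thus the error as a function of width and the error as a function of time trace the same curve, to within $\epsilon$. In this range of widths, parameter-wise and epoch-wise double descent are features of one function $\mathcal E$.

The theorem also identifies the measure of scale as the width. This is proportional to the parameter count for two-layer blocks, and to its square root for deeper blocks. Boopathy and Fiete use the cube root for their SGD experiments, on heuristic grounds.

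### 3.3 Polynomial width is necessary

**Proposition 1.** *There is a two-layer linear block and a constant $C_0$ with the following property. For every sufficiently small $\tau$, some loss satisfying (2) violates the conclusion of Theorem 1(a) with $m=\lceil\tau^{-2}\rceil$, $m'=2m$ and $\epsilon=1/40$.*

The proof is in Appendix D.

## 4 Global linearization of wide networks

Let $x\in\mathbb R^N$ list the entries of all the matrices $\sqrt m\,W$, and put $s=\tau mt$. Then (3) becomes
$$dx=-\big(Mx+\nabla U(x)\big)\,ds+\sqrt2\,dB_s,\qquad U=L\circ F/\tau,\qquad x_0\sim\gamma=N(0,M^{-1}).\tag{4}$$
The diagonal matrix $M$ equals $d/m$ on the first layer of each block and $1$ elsewhere. We call these the *slow* and *fast* weights.

We will append $r$ dummy coordinates $y$, on which $F$ does not depend. For a diffeomorphism $\Psi$ and a measure $\nu$, write $\Psi^*\nu(A)=\nu(\Psi(A))$.

**Theorem 2.** *For each $\eta\in(0,1/2]$ there are an integer $r\le\eta^{-C}$, a diagonal matrix $D\succeq I_r$ and a linear map $\Lambda:\mathbb R^r\to\mathcal H$ with $\|\Lambda\|_{\rm HS}\le C$, all independent of $m$, such that the following holds. Put $\hat\gamma=\gamma\otimes N(0,D^{-1})$. For every $m\ge\exp(C\log^{2a}(1/\eta))$ there are an open set $\Omega\subset\mathbb R^{N+r}$ and a diffeomorphism $\Psi:\Omega\to\Psi(\Omega)\subset\mathbb R^{N+r}$ with these properties.*

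1. *On $\Omega$, we have $\|F(\Psi(x,y))-\Lambda y\|\le\eta$.*
2. *On $\Omega$, the singular values of $\nabla\Psi$ and the density $d\Psi^*\hat\gamma/d\hat\gamma$ lie in $[e^{-\eta},e^\eta]$.*
3. *The open $1/2$-neighborhood of $\Omega^c$ and the set $\Psi(\Omega)^c$ each have $\hat\gamma$-measure at most $e^{-1/\eta}$.*

The proof is in Appendices B and C. The usual linearization holds in a ball around one initialization. Theorem 2 gives one linear model on nearly all of weight space, and the same model serves every width. Equation (4) is determined by the metric, the measure $\gamma$ and the loss, and $\Psi$ matches all three to those of the linear model.

The construction is as follows. We write $F\approx\Lambda\xi$, where the coordinates of $\xi$ have small Hessians and nearly orthonormal gradients, and are nearly eigenfunctions of $\mathcal L_0=\Delta-Mx\cdot\nabla$. We then follow the vector field
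$$V(x,y)=\big(\nabla\xi(x)^\top y,\ -\xi(x)\big)$$
for time $\pi/2$. This rotates $y$ into $\xi$. The flow nearly preserves distances because the Hessians are small. It nearly preserves $\hat\gamma$ because each $y_i$ is given the same eigenvalue as $\xi_i$.

## 5 Discussion

Under noisy gradient flow, width beyond the threshold of Theorem 1 changes only the speed of training, up to error $\epsilon$. This remains true through saddles and escapes from local minima. When $a=1/2$, the temperature may vanish as a small power of the width.

The result has limits. The noise is isotropic and time is continuous, so minibatch SGD and Adam are not covered. All trained weights lie in the wide blocks. Activations inside a block are smooth, although the maps between blocks need not be. The constant $C$ depends on the depth and on $d$, and we have not optimized it. We do not know whether polynomial width suffices for deep tanh or ReLU blocks.

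## A Proof of Theorem 1

Let $\pi$ be a finite measure with a positive, locally Lipschitz density on an open set $\Omega$. Let $A$ be a smooth field of positive definite matrices. The *diffusion $(\pi,A)$* is the process with Dirichlet form $\int A\nabla u\cdot\nabla u\,d\pi$, closed from $C_c^\infty(\Omega)$ in $L^2(\pi)$. It is killed on leaving $\Omega$. On the whole space with $A=I$, it solves $dZ=\nabla\log\pi(Z)\,ds+\sqrt2\,dB_s$ and does not explode. See Fukushima et al. (2011) for these standard facts. Norms of measures are total variation norms.

### A.1 A stability estimate

**Lemma 1.** *Let $\pi$ have mass at most one. Suppose that $\pi'=e^\chi\pi$ with $|\chi|\le\delta$, and that $e^{-\delta}I\preceq A\preceq e^\delta I$. Start the diffusions $(\pi,I)$ and $(\pi',A)$ from the same measure $\mu\le e^h\pi$ of mass at most one, where $h\ge2$. At every time, their laws differ by at most $C\delta h^{3/2}$, with $C$ absolute.*

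*Proof.* Put
$$f=d\mu/d\pi,\qquad q=1+1/h,\qquad \omega=2\arctan h^{-1/2},\qquad E=\log(e^\chi A).$$
Then $\|f\|_{L^q(\pi)}\le e$ and $\|E\|\le2\delta$. We may assume $0<10\delta<\omega$, since otherwise the claim is trivial.

For complex $|\zeta|\le\omega/(10\delta)$ and $z\ne0$ with $|\arg z|\le\pi/2+\omega/5$, define on the common form domain
$$\mathcal Q(u,v)=z\int e^{\zeta\chi}u\bar v\,d\pi+\int(e^{\zeta E}\nabla u)\cdot\nabla\bar v\,d\pi .$$
The integrands of $\mathcal Q(u,u)$ lie in a fixed sector of opening less than $\pi$, so $\mathcal Q$ is coercive after a rotation. Lax–Milgram gives a unique $u$ with $\mathcal Q(u,v)=\int f\bar v\,d\pi$ for all $v$. This solution is holomorphic in $(\zeta,z)$.

Take $v=wu$, where $w=(|u|^2+\varsigma)^{q/2-1}$ and $\varsigma>0$. This is a smooth Lipschitz function of $u$ that vanishes at zero, so it lies in the form domain. At a given point, differentiate along a real eigenvector of $E$ and write $\partial u=e^{i\arg u}(X+iY)$. Then $\partial v=e^{i\arg u}w(\kappa X+iY)$ for some $\kappa\in[q-1,1]$. Therefore
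$$\partial u\,\overline{\partial v}=w\big(\kappa X^2+Y^2+i(\kappa-1)XY\big).$$
The absolute argument of this number is at most $\arctan\frac{1-\kappa}{2\sqrt\kappa}\le\pi/2-\omega$.

It follows that the second term of $\mathcal Q(u,v)$ has absolute argument at most $\pi/2-4\omega/5$. The first has absolute argument at most $\pi/2+3\omega/10$. The angle between them is at most $\pi-\omega/2$, so
$$\frac{\omega|z|}{C}\int w|u|^2d\pi\le|\mathcal Q(u,v)|\le\|f\|_q\|u\|_q^{q-1}.$$
Letting $\varsigma\downarrow0$ gives $\|u\|_q\le C/(\omega|z|)$. The function $G(\zeta,z)=e^{\zeta\chi}u$ obeys the same bound in $L^1(\pi)$. By the Schwarz lemma in $\zeta$,
$$\|G(1,z)-G(0,z)\|_1\le\frac{C\delta}{\omega^2|z|}.$$

The functions $G(0,\cdot)$ and $G(1,\cdot)$ are the analytically continued Laplace transforms of the densities of the two laws with respect to $\pi$. Both generators are self-adjoint and nonpositive. We may therefore invert at time $s>0$ along the rays $\arg z=\pm(\pi/2+\omega/5)$, $|z|\ge1/s$, joined by the arc through $1/s$. On this contour, $\int|e^{sz}|\,|dz|/|z|\le C/\omega$. The laws thus differ by at most $C\delta\omega^{-3}\le C\delta h^{3/2}$. ∎

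### A.2 Comparison with the linear model

**Two processes.** Apply Theorem 2 with an $\eta$ to be chosen last. Put
$$\bar U(y)=L(\Lambda y)/\tau,\qquad \pi=e^{-U}\hat\gamma,\qquad \bar\pi=e^{-\bar U}\hat\gamma .$$
Both measures are at most $\hat\gamma$. Let $Z$ and $\bar Z$ be the diffusions $(\pi,I)$ and $(\bar\pi,I)$ on $\mathbb R^{N+r}$, both started from $\hat\gamma$. The $x$-component of $Z$ solves (4). The $y$-component $y_s$ of $\bar Z$ has a law that does not depend on $m$.

Call a number *moderate* if it is at most $(\tau\epsilon)^{-C}$. Until $\eta$ is chosen, our choices use only the bounds $\|\Lambda\|_{\rm HS}\le C$ and $D\succeq I$. They therefore do not depend on $\eta$.

The sets $\Sigma(b)=\{\|\Lambda y\|<b\}$ are convex, and $\hat\gamma(\Sigma(b)^c)\le2e^{-b^2/C}$. By (2), $\bar U\le C(1+b)^C/\tau$ on $\Sigma(b)$. Choose a moderate $b_0$ so that $\mu=\hat\gamma|_{\Sigma(b_0)}$ has mass at least $1-\epsilon$. Then $\mu\le e^h\bar\pi$ for a moderate $h\ge2$.

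**The linear process equilibrates.** Let $f_s$ be the density, with respect to $\bar\pi$, of the linear process started from $\mu$. It depends only on $y$ and satisfies $0\le f_s\le e^h$. The spectral theorem gives
$$\int|\nabla f_s|^2d\bar\pi\le\|f_0\|_{L^2(\bar\pi)}^2/s\le e^h/s.$$

Choose a moderate $b_1$ with $e^h\hat\gamma(\Sigma(b_1)^c)\le\epsilon$, and a moderate upper bound $h_1$ for $\bar U$ on $\Sigma(b_1)$. Choose
$$T\ge\max\big(e^{h+h_1}/\epsilon^2,\ e^{1/(\tau\epsilon)}\big)$$
with $\log T$ moderate. By the Brascamp–Lieb inequality, $N(0,D^{-1})$ conditioned on a convex set has Poincaré constant at most one. Hence, for some $c_*\in[0,e^h]$,
$$\int_{\Sigma(b_1)}|f_T-c_*|^2d\bar\pi\le\int_{\Sigma(b_1)}|\nabla f_T|^2d\hat\gamma\le e^{h+h_1}/T\le\epsilon^2 .$$
Adding the contribution of $\Sigma(b_1)^c$ and the discarded initial mass gives
$$\|\operatorname{law}(\bar Z_T)-c_*\bar\pi\|\le3\epsilon.\tag{5}$$

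**The linear process stays in the good set.** The Lyons–Zheng decomposition (Fukushima et al., 2011, §5.7) and Doob's inequality give, for every bounded Lipschitz $\psi$,
$$\int\mathbb E_z\sup_{s\le T}\psi(\bar Z_s)^2\,\bar\pi(dz)\le C\int\big(\psi^2+T|\nabla\psi|^2\big)\,d\bar\pi .$$
Let $\Omega'=\Omega\cap\Sigma(b_2)$ and $\psi=(1-2\operatorname{dist}(\cdot,\Omega'^c))_+$. By property 3 of Theorem 2, the process started from $\mu$ visits $\Omega'^c$ by time $T$ with mass at most
$$Ce^hT\big(e^{-1/\eta}+e^{-(b_2-C)^2/C}\big).$$
The same expression bounds $e^h\hat\gamma(\Psi(\Omega')^c)$, by properties 2 and 3. For a suitable moderate $b_2$, it is at most $\epsilon$ once $1/\eta$ exceeds a moderate number.

**Comparison up to time $T$.** Kill $Z$ on leaving $\Psi(\Omega')$ and apply $\Psi^{-1}$. Changing variables in the Dirichlet form shows that the result is the diffusion
$$\big(\Psi^*\pi,\ (\nabla\Psi^\top\nabla\Psi)^{-1}\big)\quad\text{on }\Omega'.$$
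By (2) and properties 1 and 2, Lemma 1 compares it with $(\bar\pi,I)$, with $\delta=C(1+b_2)^C\eta/\tau$. For the same reason,
$$|\phi(F\circ\Psi)-\phi(\Lambda y)|\le\delta\quad\text{on }\Omega'.\tag{6}$$
Now fix $\eta=(\tau\epsilon)^C$ so small that the requirement of the preceding paragraph holds, $\delta\le\epsilon$, and the bound of Lemma 1 is at most $\epsilon$. Theorem 2 then applies at the widths in the statement.

Let $\bar\mu_s$ be the law of the killed linear process started from $\mu|_{\Omega'}$. Let $\mu_s$ be the law of the killed network process started from the pushforward $\Psi_\#(\mu|_{\Omega'})\le e^\eta\hat\gamma$. Then
$$\bar\mu_s\le\operatorname{law}(\bar Z_s),\qquad \mu_s\le e^\eta\operatorname{law}(Z_s),\qquad\|\mu_s-\Psi_\#\bar\mu_s\|\le\epsilon .$$
For $s\le T$, the mass of $\bar\mu_s$ is at least $1-2\epsilon$, so that of $\mu_s$ is at least $1-3\epsilon$. Consequently
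$$\|\operatorname{law}(\bar Z_s)-\bar\mu_s\|+\|\operatorname{law}(Z_s)-\Psi_\#\bar\mu_s\|\le C\epsilon\qquad(s\le T).\tag{7}$$
Also, $Z$ remains in $\Psi(\Omega')$ until time $T$ with probability at least $1-C\epsilon$.

**Comparison after time $T$.** By (5) and (7), $\operatorname{law}(Z_T)$ is within $C\epsilon$ of $\Psi_\#(c_*\bar\pi|_{\Omega'})$. That measure is within $C\delta$ of $c_*\pi|_{\Psi(\Omega')}$, which is within $e^h\hat\gamma(\Psi(\Omega')^c)\le\epsilon$ of $c_*\pi$.

The measures $c_*\pi$ and $c_*\bar\pi$ are invariant for their respective processes, and Markov kernels contract total variation. So for all $s\ge T$, each process has a law within $C\epsilon$ of its own law at time $T$.

**Final result.** Together with (6) and (7), this gives
$$\sup_{s\ge0}\big|\mathbb E\,\phi(F(Z_s))-\mathbb E\,\phi(\Lambda y_s)\big|\le C\epsilon .$$
The second expectation does not depend on $m$, and $s=\tau mt$. This proves (a) with error $C\epsilon$.

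For (b), let $s=\tau v\le T$. Let $p$ be the probability that $\phi(\Lambda y_{s'})>c+\delta$ for all $s'\le s$. It does not depend on $m$. Apply Lemma 1 on
$$\Omega''=\Omega'\cap\{\phi(\Lambda y)>c+\delta\}.$$
Comparing total masses shows that $Z$ remains in $\Psi(\Omega'')$ until time $s$ with probability within $C\epsilon$ of $p$.

By (6), this event implies that $\phi(F)>c$ throughout. Conversely, it occurs if $Z$ remains in $\Psi(\Omega')$ and $\phi(F)>c+2\delta$ throughout. Use the first implication at width $m$ and the second at width $m'$:
$$\mathbb P(m\,t_m(c)>v)\ge p-C\epsilon\ge\mathbb P(m'\,t_{m'}(c+2\delta)>v)-2C\epsilon .$$
Replacing $\epsilon$ by a small constant multiple of itself proves both parts. ∎

## B Estimates for wide blocks

Let $\theta=M^{1/2}x$, which is standard Gaussian under $\gamma$. Write $\theta=(\theta^s,\theta^f)$ for its slow and fast parts, and assume $m\ge\max(d,3)$. Unless marked by a subscript $x$, derivatives in Appendices B and C are taken in $\theta$.

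For a Hilbert-valued function $G$, let $\|\nabla G\|$ be the Hilbert–Schmidt norm, and let $\|\nabla^2G\|=\sup_{|v|=1}\|\partial_v\nabla G\|$. For $q\ge2$ put
$$[G]_q=\Big\|\sup_{|v|\le q}\|G(\theta+M^{1/2}v)\|\Big\|_{L^q}.$$
The supremum is over a ball of radius $q$ in the coordinates $x$.

For $\rho\in[0,1]$ and an independent standard Gaussian $\tilde\theta$, define
$$T_\rho G(\theta)=\mathbb E_{\tilde\theta}\,G\big(\theta^s,\ \rho\theta^f+\sqrt{1-\rho^2}\,\tilde\theta\big).$$
This operator multiplies the component of Hermite degree $k$ in $\theta^f$ by $\rho^k$. Since $F$ is odd in the last layers, $T_0F=0$.

**Lemma 2.** *There are positive semidefinite operators $S_1,S_2,\dots$ on $\mathcal H$, independent of $m$, such that:*

*(a) $[\nabla F]_q\le(q\log m)^C$ and $[\nabla^2F]_q\le(q\log m)^Cm^{-1/2}$.*

*(b) Uniformly in $\rho\in[0,1]$, the operator $\mathbb E[F\otimes T_\rho F]-\sum_k\rho^kS_k$ has trace norm at most $Cm^{-1/2}$.*

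*(c) The $i$-th eigenvalue of $S_k$ is at most $Ci^{-2}$, and $\operatorname{tr}S_k\le C\exp(-k^{1/(2a)}/C)$.*

*(d) $\mathbb E\|\nabla_fF\|^2\le\sum_kk\operatorname{tr}S_k+Cm^{-1/5}$.*

*Proof.* It suffices to treat one block, whose standardized weight matrices we call $\Theta_j$. Its preactivations are
$$z_1=d^{-1/2}\Theta_1u,\qquad z_{j+1}=m^{-1/2}\Theta_{j+1}\sigma_j(z_j).$$
To handle Sobolev norms, attach to each neuron its $u$-derivatives up to any fixed order. These vectors obey the same recursion, with $\sigma_j$ replaced by a smooth map of fixed dimension whose derivatives have polynomial growth. The arguments for (a) and (b) apply unchanged to such vector-valued neurons, so we use scalar notation.

**Derivatives.** We follow the method of Liu et al. (2020). Fix $u$ and a scalar output $g$, so that $\Theta_\ell$ is a row. Define
$$b_{\ell-1}=m^{-1/2}\Theta_\ell^\top,\qquad b_{j-1}=m^{-1/2}\Theta_j^\top(\sigma_j'(z_j)\odot b_j).$$
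The gradients of $g$ in the first, intermediate and last layers are
$$d^{-1/2}(\sigma_1'\odot b_1)u^\top,\qquad m^{-1/2}(\sigma_j'\odot b_j)\sigma_{j-1}(z_{j-1})^\top,\qquad m^{-1/2}\sigma_{\ell-1}(z_{\ell-1})^\top.\tag{8}$$
Let
$$Y=2+\max_j\big\{m^{-1/2}\|\Theta_j\|,\ |z_j|_\infty,\ \sqrt m\,|b_j|_\infty\big\}.$$

Each coordinate of $z_j$ is Gaussian given the earlier layers, so by induction its $L^q$ norm is at most $q^C$. Given all layers but the last, each coordinate of $\sqrt m\,b_j$ is Gaussian. Its standard deviation is bounded by a polynomial in the quantities $m^{-1/2}\|\Theta_i\|$ and $|z_i|_\infty$ with $i<\ell$. Bounding each maximum by moments of order $q+\log m$ gives $\|Y\|_{L^q}\le(q\log m)^C$.

Let a dot denote differentiation along a unit direction. Forward induction gives $|\dot z_j|\le Y^C$. Backward induction gives $|\dot b_j|\le Y^Cm^{-1/2}$, using
$$|\sigma_j''\odot\dot z_j\odot b_j|\le Y^C|\dot z_j|\,|b_j|_\infty.$$
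By (8), $|\nabla g|\le Y^C$ and $\|\nabla^2g\|\le Y^Cm^{-1/2}$.

Order the vectors as $z_1,\dots,z_{\ell-1},b_{\ell-1},\dots,b_1$. The bound on the derivative of each involves only the matrix norms and its predecessors. Integrating in this order gives $Y(\theta+v)\le(qY(\theta))^C$ for $|v|\le q$. Minkowski's inequality in $u$ now proves (a).

The Hessian of $g$ annihilates every direction with $\dot\Theta_1=0$, $\dot\Theta_\ell=0$ and
$$\dot\Theta_j\sigma_{j-1}(z_{j-1})=0,\qquad\dot\Theta_j^\top(\sigma'_j\odot b_j)=0\qquad(1<j<\ell).$$
Its rank is therefore at most $Cm$. For the full Hilbert–Schmidt norm, this gives
$$\mathbb E\|\nabla^2F\|_{\rm HS}^2\le(\log m)^C.\tag{9}$$

**Covariances.** Take two copies of the block with the same first layer and $\rho$-correlated fast weights. Evaluate them at $u$ and $u'$. Given the earlier layers, the pairs of neurons in layer $j$ are independent centered Gaussians with a common covariance $\hat\Sigma_j$.

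The matrix $\hat\Sigma_1$ is deterministic. The matrix $\hat\Sigma_{j+1}$ is an average of a smooth function of $m$ such pairs, with its off-diagonal block multiplied by $\rho$. It differs from its conditional mean by $O(m^{-1/2})$ in each fixed $L^q$. By Gaussian integration by parts, that mean is a locally Lipschitz function of $\hat\Sigma_j$, with a polynomially growing constant. By induction, $\hat\Sigma_j$ is within $O(m^{-1/2})$ of a deterministic limit, uniformly in $u,u',\rho$. The limit is continuous in $\rho$.

Thus $\mathbb E[F\otimes T_\rho F]$ converges at this rate in operator norm on every fixed Sobolev space. The embedding $H^{k_0+d}\to H^{k_0}$ has singular values $O(1/i)$. So the convergence holds in trace norm on $\mathcal H$, and the $i$-th eigenvalue of the limit is at most $Ci^{-2}$.

For each $m$, this covariance is a power series in $\rho$ with positive semidefinite coefficients and no constant term. The series are uniformly bounded on the unit disc. By Vitali's theorem, their coefficients converge to operators $S_k$. The limiting covariance equals $\sum_k\rho^kS_k$ for $\rho<1$, and also at $\rho=1$ by continuity. This proves (b) and the first claim of (c).

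**Decay in the degree.** For $u=u'$, let $\kappa_j(\rho)$ be the limiting covariance between the two copies in layer $j$. Then
$$\kappa_2(\rho)=\rho\,\mathbb E\,\sigma_1(z_{1,1})^2,\qquad\kappa_{j+1}(\rho)=\rho\,\Phi_j(\kappa_j(\rho)).$$
Here $\Phi_j(c)=\mathbb E\,\sigma_j(X)\sigma_j(X')$, where $X,X'$ are centered Gaussians with variances $\kappa_j(1)$ and covariance $c$. Integration by parts gives $\Phi_j^{(n)}(c)=\mathbb E\,\sigma_j^{(n)}(X)\sigma_j^{(n)}(X')$. By (1), $|\Phi_j^{(n)}|\le C^{n+1}(n!)^{2a}$.

Gevrey bounds of order $2a\ge1$ are preserved by products and compositions. Writing $\kappa_\ell(\rho)=\sum_kc_k(u)\rho^k$ with $c_k(u)\ge0$, we obtain, uniformly in $u$,
$$\sum_kk(k-1)\cdots(k-n+1)\,c_k(u)=\kappa_\ell^{(n)}(1)\le C^{n+1}(n!)^{2a}.$$
Take $n$ to be a small multiple of $k^{1/(2a)}$, rounded down. This gives $c_k(u)\le C\exp(-k^{1/(2a)}/C)$, which bounds the trace of $S_k$ as a covariance on $L^2$. Its trace on $H^{2k_0}$ is bounded. The interpolation inequality $\|f\|_{H^{k_0}}^2\le C\|f\|_{L^2}\|f\|_{H^{2k_0}}$ and Cauchy–Schwarz complete (c).

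**Mean squared gradient.** Let $\psi_m(\rho)=\mathbb E\langle F,T_\rho F\rangle$. Then $\psi_m'(1)=\mathbb E\|\nabla_fF\|^2$, and (9) gives $0\le\psi_m''\le(\log m)^C$. With $w=m^{-1/4}$, part (b) yields
$$\psi_m'(1)\le\frac{\psi_m(1)-\psi_m(1-w)}w+w(\log m)^C\le\sum_kk\operatorname{tr}S_k+Cm^{-1/5}.$$
This is (d). ∎

## C Proof of Theorem 2

We may assume that $\eta$ is smaller than any fixed constant. Let $\mathcal L_f$ and $\mathcal L_s$ be the standard Ornstein–Uhlenbeck generators in $\theta^f$ and $\theta^s$. Then $\mathcal L_0=\mathcal L_f+(d/m)\mathcal L_s$.

**Filters.** For a signed measure $\nu$ on $[0,1]$, put $F_\nu=\int T_\rho F\,d\nu(\rho)$ and $\hat\nu(j)=\int\rho^jd\nu$. A *filter* is a finite sum $G=\sum_lA_lF_{\nu_l}$, where the $A_l$ are bounded linear maps from $\mathcal H$ into a Hilbert space. Its *size* is $\sum_l\|A_l\|\|\nu_l\|$, and its *symbol* is $\hat G(j)=\sum_l\hat\nu_l(j)A_l$.

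By Jensen's inequality, a filter of size $b$ satisfies Lemma 2(a) with both bounds multiplied by $b$. By Lemma 2(b) and $T_\rho T_{\rho'}=T_{\rho\rho'}$, filters of sizes $b$ and $b'$ satisfy
$$\mathbb E\langle G,G'\rangle=\sum_j\operatorname{tr}\big(\hat G(j)S_j\hat G'(j)^*\big)+O(bb'm^{-1/2}).\tag{10}$$

We use the Maurey–Pisier inequality (Pisier, 1986). For a Hilbert-valued function of a standard Gaussian and $q\ge2$, it states that
$$\|G-\mathbb EG\|_{L^q}\le C\sqrt q\,\|\nabla G\|_{L^q}.$$
Applied to the scalar function $\|\nabla_fG\|$, it gives $[\nabla_fG]_q\le\|\nabla_fG\|_{L^2}+Cq[\nabla^2G]_q$. A filter has mean zero given $\theta^s$, so the inequality also gives $\|G\|_{L^q}\le C\sqrt q\,[\nabla_fG]_q$. Finally,
$$[G]_q\le\|G\|_{L^q}+q[\nabla_fG]_q+q\sqrt{d/m}\,[\nabla G]_q.$$
Hence every filter of size $b$ satisfies
$$[G]_q\le Cq\,\|\nabla_fG\|_{L^2}+b\,q^Cm^{-1/3}.\tag{11}$$

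**The linear model.** Let $(\lambda_{k,i},e_{k,i})$ be the eigenvalues and orthonormal eigenvectors of $S_k$. Keep the pairs $(k,i)$ with $k\le K$ and $\lambda_{k,i}\ge\lambda_*$. By Lemma 2(c), the eigenvalues of $S_k$ below $\lambda_*$ sum to at most $C\sqrt{\lambda_*}$. We can therefore choose $K\le C\log^{2a}(1/\eta)$ and $\lambda_*=\eta^C$ so that
$$\sum_{(k,i)\text{ discarded}}k\lambda_{k,i}\le\eta^6.\tag{12}$$
The number of kept pairs is $r\le C/\lambda_*$. Index $\mathbb R^r$ by them. Let $D$ have diagonal entry $k$ at index $(k,i)$, and put
$$\Lambda y=\sum\sqrt{k\lambda_{k,i}}\;y_{k,i}\,e_{k,i}.$$
Then $\|\Lambda\|_{\rm HS}^2\le\sum_kk\operatorname{tr}S_k\le C$. None of these objects depends on $m$.

**Approximate eigenfunctions.** We now isolate each Hermite degree by a filter, which preserves the Hessian bound. Fix an integer $J\ge2K$, and let $k\le K$.

A polynomial of degree $J$ that is bounded by one on $[0,1]$ is bounded by $6^J$ on the unit circle, by Bernstein's ellipse inequality. Each of its coefficients is therefore at most $6^J$. By Hahn–Banach, there is a signed measure $\omega_k$ on $[0,1]$ with $\|\omega_k\|\le6^J$ and $\hat\omega_k(j)=\mathbf 1_{j=k}$ for $j\le J$. Define $\nu_k$ by
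$$\hat\nu_k(j)=\hat\omega_k(j)\,144^{\,k-j}\Big(\frac{1+k}{1+j}\Big)^2 .$$

A product of moment sequences is a moment sequence, whose norm is at most the product of the norms. The sequences $144^{-j}$, $1/(1+j)$ and $j/(1+j)$ have norms $1$, $1$ and $2$. So $\hat\nu_k(j)$, $j\hat\nu_k(j)$ and $j^2\hat\nu_k(j)$ all come from measures of norm at most $C^J$. Since $j-k\ge j/2$ for $j>J$, we also have
$$\hat\nu_k(j)=\mathbf 1_{j=k}\quad(j\le J),\qquad|\hat\nu_k(j)|\le2^{-j}\quad(j>J).\tag{13}$$

Define
$$\xi_{k,i}=\langle e_{k,i},F_{\nu_k}\rangle\big/\sqrt{k\lambda_{k,i}}\,.$$
The operator $\mathcal L_f$ multiplies symbols by $-j$. Thus $\xi$, $\mathcal L_f\xi$ and $\mathcal L_f^2\xi$ are filters of size at most $C^J\eta^{-C}$.

We will take $J\le C\log^{2a}(1/\eta)$ and use only $q\le\eta^{-C}$. Call a quantity *negligible* if it is at most $(C^Jq/\eta)^Cm^{-1/10}$. Choosing the constant in the width threshold last makes all such quantities smaller than any prescribed power of $\eta$.

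Use $\mathbb E\langle\nabla_fG,\nabla_fG'\rangle=-\mathbb E\langle G,\mathcal L_fG'\rangle$ together with (10) and (13). For kept indices $\alpha,\beta$ we obtain, up to negligible errors,
$$\big|\mathbb E\,\nabla_f\xi_\alpha\cdot\nabla_f\xi_\beta-\mathbf 1_{\alpha=\beta}\big|+\mathbb E\big|\nabla_f(\mathcal L_f\xi+D\xi)_\alpha\big|^2\le C2^{-J}/\lambda_*,\tag{14}$$
$$\mathbb E\|\nabla_f(F-\Lambda\xi)\|^2\le4\eta^6.\tag{15}$$

To see (15), put $G=F-\Lambda\xi$ and expand the square. Use Lemma 2(d) for the term $\mathbb E\|\nabla_fF\|^2$, and (10) for the others. This gives the upper bound $\sum_jj\operatorname{tr}(\hat G(j)S_j\hat G(j)^*)$. For $j\le J$, the symbol $\hat G(j)$ is the projection that removes the kept eigenvectors of $S_j$. For $j>J$, its norm is at most $1+K2^{-j}\le2$. Now apply (12).

**Typical points.** Put $\Gamma=\nabla_x\xi\,\nabla_x\xi^\top$ and
$$\operatorname{err}(x)=\|\Gamma-I\|+|\mathcal L_0\xi+D\xi|+\sum_\alpha\|\nabla_x^2\xi_\alpha\|.$$
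Let $Q=C\sqrt{r+1}/\eta$ with $C$ large, and let $R=100Q/\eta$. We bound the terms of $[\operatorname{err}]_R$ in turn.

- The Hessians are negligible by Lemma 2(a).
- So are $[\nabla\Gamma]_R$ and the slow part of $\Gamma$, which carries a factor $d/m$. By Maurey–Pisier, $[\Gamma-\mathbb E\Gamma]_R$ is negligible. The mean is controlled by (14).
- There are $O(m)$ slow weights, so $|\mathcal L_s\xi_\alpha|\le Cm\|\nabla^2\xi_\alpha\|+|\theta^s||\nabla\xi_\alpha|$. Thus $[(d/m)\mathcal L_s\xi]_R$ is negligible.
- The term $[\mathcal L_f\xi+D\xi]_R$ is controlled by (11) and (14).

Altogether, $[\operatorname{err}]_R\le Cr^2R\,2^{-J/2}/\lambda_*$ up to a negligible error. Taking $J=2K+\lceil C\log(1/\eta)\rceil$ gives $[\operatorname{err}]_R\le1/(eR)$. With $q=1/\eta$, the bounds (11), (14) and (15) also give
$$[F-\Lambda\xi]_q\le C\eta^2,\qquad[\xi]_q\le Q/e.$$

Call $(x,y)$ *typical* if the following three conditions hold:

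- $\operatorname{err}\le1/R$ on the ball of radius $R$ about $x$;
- $\|F-\Lambda\xi\|<\eta$ and $|\xi|\le Q$ on the unit ball about $x$;
- $|y|\le Q$.

By Markov's inequality and the Gaussian tail bound, the atypical points have $\hat\gamma$-measure at most $4e^{-1/\eta}$.

**The rotation.** Let $V(x,y)=(\nabla_x\xi^\top y,\,-\xi)$. Its Jacobian in $(x,y)$ is
$$\begin{pmatrix}\sum_\alpha y_\alpha\nabla_x^2\xi_\alpha&\nabla_x\xi^\top\\-\nabla_x\xi&0\end{pmatrix}.$$
The off-diagonal blocks cancel in the symmetric part. The divergence of $V$ with respect to $\hat\gamma$ is
$$\operatorname{div}V+V\cdot\nabla\log\hat\gamma=y\cdot(\mathcal L_0\xi+D\xi).$$
Along the flow of $V$,
$$\dot\xi=y+(\Gamma-I)y,\qquad\dot y=-\xi.\tag{16}$$

Let $O=\{\operatorname{err}(x)<2/R,\ |y|<4Q\}$. On $O$, the symmetric part of the Jacobian, the weighted divergence and the term $(\Gamma-I)y$ all have norm at most $8Q/R\le\eta/12$.

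Let $\Psi$ be the flow map at time $\pi/2$. Let $\Omega$ consist of the points whose orbit exists and stays in $O$ up to that time, and ends where $\|F-\Lambda\xi\|<\eta$. This set is open, and $\Psi$ is a diffeomorphism on it.

Integrating the first two bounds along an orbit in $O$ gives property 2. Equation (16) is a rotation with a small forcing term, so $|\xi(\Psi(x,y))-y|\le\eta$. Hence $\|F\circ\Psi-\Lambda y\|\le C\eta$ on $\Omega$.

**Final result.** Start within distance one of a typical point, and run the flow in either direction for time at most $\pi/2$. As long as the orbit is in $O$, equation (16) gives $|(\xi,y)|\le2Q+2<4Q$. The speed of $x$ is at most $8Q$, so $x$ remains within $1+13Q<R$ of the typical point. The orbit therefore exists for the whole interval and stays in $O$.

Using the backward flow, we see that every typical point lies in $\Psi(\Omega)$.

Now suppose that $z$ and $\Psi(z)$ are both typical. The map $\Psi$ is $2$-Lipschitz on the unit ball about $z$. It therefore sends the ball of radius $1/2$ about $z$ into the unit ball about $\Psi(z)$, so that ball of radius $1/2$ lies in $\Omega$. The flow distorts measure by a factor of at most two on orbits in $O$. Hence the points $z$ for which $z$ or $\Psi(z)$ is atypical have measure at most $12e^{-1/\eta}$.

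Replacing $\eta$ by $\eta/C$ gives all three properties as stated. ∎

## D Proof of Proposition 1

Take scalar input and output, $\ell=2$ and $\sigma_1(z)=z$. Then $g(u)=\alpha u$, and $\alpha=g'(0)$ is a bounded linear functional on $\mathcal H$. At initialization, $\alpha$ is $m^{-1/2}$ times a sum of $m$ products of independent standard Gaussians. Therefore
$$\mathbb Ee^{\lambda\alpha}=(1-\lambda^2/m)^{-m/2}.$$
Put $\lambda=\tau^{-1/2}$ and
$$L=\Big(4-\tau\log\big(1+e^{\lambda\alpha-\lambda^2/2}\big)\Big)_+ .$$
This loss takes values in $[0,4]$ and is $1$-Lipschitz in $\alpha$, so (2) holds uniformly in $\tau$. As $t\to\infty$, the law of $\alpha$ converges to its initial law reweighted by
$$\min\big(1+e^{\lambda\alpha-\lambda^2/2},\ e^{4\lambda^2}\big).$$

Let $\tau\to0$ with $m$ of order $\lambda^4$. The initial law has mean $0$ and variance $1$. Its tilt by $e^{\lambda\alpha}$ has mean $\lambda+o(1)$ and variance $1+o(1)$. The cap is active only when $\alpha>4\lambda$, so its effect vanishes. The equilibrium law thus has two separated modes, near $0$ and near $\lambda$. The ratio of their weights is
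$$e^{-\lambda^2/2}(1-\lambda^2/m)^{-m/2}=\exp\big(\lambda^4/(4m)+o(1)\big).$$

At widths $\lceil\tau^{-2}\rceil$ and $2\lceil\tau^{-2}\rceil$, the probability of the second mode tends to $e^{1/4}/(1+e^{1/4})$ and $e^{1/8}/(1+e^{1/8})$ respectively. These differ by more than $0.03$. The test function $\phi=\min(1,(\alpha-\lambda/2)_+)$ detects this difference once $mt=m't'$ is large. ∎
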